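\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Capacity-Approaching Private Information Retrieval Codes with Polylogarithmic Message Size and Quasi-Polylogarithmic Upload Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct private information retrieval (PIR) codes that approach the capacity with very short queries and messages. For any fixed number $N\geq 2$ of non-colluding servers and any fixed $\epsilon>0$, the code for $K$ messages has rate at least $(1-\epsilon)(1-1/N)$, message size $(\log K)^{O(1/\epsilon)}$, and upload cost $2^{(\log\log K)^{O(1)}}$. It is binary, linear, perfectly private and error-free. By letting $\epsilon$ decrease slowly, the rate tends to the capacity while both costs remain $2^{(\log\log K)^{O(1)}}$. In contrast, the optimal upload cost of linear codes exactly at the capacity is known to be linear in $K$. We also give converse bounds for arbitrary codes whose answers have a common fixed length. For large $K$ and $K^{-1/3}\leq N\epsilon\leq 1/24$, the above rate requires upload cost $\Omega(\log K/(N\epsilon))$, and it requires message size $\Omega(\log K/\epsilon)$ if the upload cost is at most $\sqrt K$.
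\end{abstract}

\section{Introduction}

In private information retrieval (PIR), each of $N$ servers holds the same $K$ messages of $L$ bits. A user sends one query to each server and recovers a message of its choice from the answers, and no single server may learn anything about that choice \cite{CGKS}. The retrieval rate is the ratio of $L$ to the number of downloaded bits. Sun and Jafar \cite{SJ} showed that its largest possible value is
\begin{align}
C=\frac{1-1/N}{1-N^{-K}},\label{eqn:capacity}
\end{align}
which converges to $1-1/N$ exponentially fast in $K$.

The rate does not account for the length of the queries, or for how long the messages must be. Tian, Sun and Chen \cite{TSC} determined both costs at the capacity. Their code has message size $N-1$ and upload cost $N(K-1)\log N$, and both values are optimal in code classes that contain all linear codes. The same upload bound holds for general codes under the maximum download metric \cite{SJLDC}. Thus the user of such a code uploads about one symbol to each server for every message in the database. When there are many messages, this can far exceed the download that the code was designed to save.

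As noted in \cite{TSC}, this result locates one extreme point of the relation among message size, upload cost and download cost. It leaves open whether a large upload is needed for a high rate, or only for the exactly optimal rate. Fosli, Ishai, Kolobov and Wootters \cite{FIKW} obtained rate $1-d/N$ with upload cost $O(K^{1/d})$ for fixed integers $d<N$, and sub-polynomial upload cost at a worse tradeoff between the rate and the number of servers. In the published constructions known to us, a rate that exceeds $1-2/N$ by a constant comes with an upload cost linear in $K$. For two servers, this applies to every constant rate.

We show that an arbitrarily small loss in rate removes almost all of the upload cost. The work has three parts.
\begin{enumerate}[itemsep=0pt]
\item We construct a two-server code of constant rate, with polylogarithmic message size and quasi-polylogarithmic upload cost (Proposition \ref{prop:base}). The Frobenius map of a small field is used to compress the part of an answer that serves only to cancel interference.
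\item We show that many copies of this code can share the symbols that cancel interference. For fixed $N$, this gives rate $(1-\epsilon)(1-1/N)$ with message size $(\log K)^{O(1/\epsilon)}$ and upload cost $(\log K)^{O(1/\epsilon)}2^{(\log\log K)^{O(1)}}$ (Theorem \ref{thm:main}).
\item For codes with answers of a common fixed length, linear or not, and for $K^{-1/3}\leq N\epsilon\leq1/24$ with $K$ large, we prove that this rate requires upload cost $\Omega(\log K/(N\epsilon))$. It also requires message size $\Omega(\log K/\epsilon)$ unless the upload cost exceeds $\sqrt K$ (Theorems \ref{thm:size} and \ref{thm:upload}).
\end{enumerate}

Work on PIR in theoretical computer science minimizes the total communication for one-bit messages. For two servers, Dvir and Gopi \cite{DG} achieved $2^{O(\sqrt{\log K\log\log K})}$, and Ball, Podolskii and Prior \cite{BPP} recently improved this to $2^{O((\log\log K)^2)}$. The rates of these codes tend to zero as $K$ grows. Our result shows that quasi-polylogarithmic communication, with a larger exponent, can be had together with an asymptotically optimal rate. The construction starts from the degree reduction method of \cite{BPP}. Lemma \ref{lem:reduce} is a version of their reduction, and Lemma \ref{lem:split} follows by iterating it. Proofs are included because we need explicit bounds in a different parameter range.

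Section \ref{sec:model} fixes the model and the notation. Section \ref{sec:code} presents the code, Section \ref{sec:converse} proves the lower bounds, and Section \ref{sec:conclusion} concludes. Two technical lemmas are proved in the appendix.

\section{Model and Preliminaries}\label{sec:model}

We write $[r]=\{0,1,\ldots,r-1\}$. Logarithms are to base $2$. From here on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

\subsection{System Model}

We use the model of \cite{TSC}, with binary alphabets and answers of a common length. The messages $W_0,\ldots,W_{K-1}$ are independent and uniform on $\{0,1\}^L$. The user has a random key $\mathsf F$, uniform on a finite set and independent of the messages. To retrieve $W_k$, it sends server-$n$ a query $Q_n^{[k]}\in\mathcal Q_n$ determined by $(k,\mathsf F)$. On query $q$, server-$n$ returns $A_n^{(q)}\in\{0,1\}^\ell$, a function of the messages. There are two requirements.
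\begin{enumerate}[itemsep=0pt]
\item \textbf{Correctness:} $W_k$ is a function of $k$, $\mathsf F$ and the $N$ answers.
\item \textbf{Privacy:} for each $n$, the distribution of $Q_n^{[k]}$ does not depend on $k$.
\end{enumerate}
The code is \emph{linear} if every $A_n^{(q)}$ is an $\F_2$-linear function of the messages.

\subsection{Performance Metrics}

The \emph{message size} is $L$. The \emph{rate} and the \emph{upload cost} are
\begin{align}
R=\frac{L}{N\ell},\qquad U=\sum_{n\in[N]}\log|\mathcal Q_n|.
\end{align}
Computation is not counted. The model of \cite{TSC} also permits answers of variable length. Our construction is valid in that model as well, while our lower bounds use the common length.

\subsection{Algebraic Notation}

All fields have characteristic two. For a bit string $u$ and a set $T$ of positions, $u^T=\prod_{i\in T}u_i$. The degree of a function of bits is the degree of its multilinear polynomial, whose coefficients may lie in any vector space over $\F_2$. For a list $c$ of scalars and a list $A$ of vectors of the same length, $\ip cA=\sum_ic_iA_i$.

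\section{A New Capacity-Approaching PIR Code}\label{sec:code}

Most of this section concerns two servers. The messages are indexed by addresses $x\in\{0,1\}^\nu$. For a quantity $Z$ that each server computes from its own query, $\Delta Z$ denotes the sum of the two values.

\subsection{A Motivating Example}\label{sec:example}

Suppose we have a code in which the two queries have the same distribution, each server returns two symbols $(a,S)$ of a field $\F$ by the same rule, and
\begin{align}
W_x=\Delta a+t(x)\Delta S
\end{align}
for a fixed function $t$. Its rate is $1/4$. Now let each message have two symbols, $W_x^0$ and $W_x^1$. For each $i\in\{0,1\}$ and each $\sigma\in\F$, run a copy of the code on the symbols $W^i$, with answer $(a^{i,\sigma},S^{i,\sigma})$. If $\sigma=t(x)$, the user sends a genuine pair of queries for $x$. Otherwise it sends the same random query to both servers, so that this copy cancels. Neither server can tell the two cases apart. Each server returns three symbols:
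\begin{align}
X^0=\sum_\sigma(a^{0,\sigma}+\sigma S^{1,\sigma}),\quad X^1=\sum_\sigma(a^{1,\sigma}+\sigma S^{0,\sigma}),\quad Z=\sum_\sigma(S^{0,\sigma}+S^{1,\sigma}).
\end{align}
Then $\Delta X^i+t(x)\Delta Z=W_x^i$ for both $i$, and the rate has risen to $1/3$.

The upload cost has been multiplied by $2|\F|$, so the step is useful only over a small field. We therefore need a code of constant rate whose decoder depends on $x$ through several functions $t_\lambda(x)$ with values in a small field. Such a code is built in Section \ref{sec:base}, and the example is extended to it in Section \ref{sec:merge}.

\subsection{Three Lemmas}

The first lemma concerns a function of two strings $u$ and $\gamma$ held by different parties. The holder of $\gamma$ receives a uniform pad $\beta$, and the holder of $u$ receives a string $y$.

\begin{lemma}[after \cite{BPP}]\label{lem:reduce}
Let $\nu\geq2$ and $m,D\geq1$ be integers, let $J=\lceil11\log\nu\rceil$, and let $b\geq12\log(2D\nu^J)$ be an integer. There are an integer $m'$ with $m+m'\leq m\nu^{(b+1)J}$ and a map $y=y(u,\gamma,\beta)$ from $\F_2^\nu\times\F_2^m\times\F_2^{m'}$ to $\F_2^{m'}$ with the following properties.
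\begin{enumerate}[itemsep=0pt]
\item For every $(u,\gamma)$, the map $\beta\mapsto y$ is a bijection.
\item Every function $f(u,\gamma)$ of degree at most $D$ in $\gamma$ satisfies an identity
\begin{align}
f(u,\gamma)=g(u,y)+\sum_{|T|\leq b}u^Th_T(\gamma,\beta),
\end{align}
where $g$ and the $h_T$ depend linearly on $f$ and have total degree at most $D\nu^{J+1}$.
\end{enumerate}
\end{lemma}

The second lemma divides the evaluation of a function among $P$ parties, in such a way that any $P-1$ of them learn nothing about its argument.

\begin{lemma}\label{lem:split}
Let $P,m\geq2$. There are a randomized map from $\rho\in\F_2^m$ to strings $\kappa_0,\ldots,\kappa_{P-1}$, and a binary vector $c$ determined by these strings, all of length $2^{O(P^2\log^4m)}$, with the following properties.
\begin{enumerate}[itemsep=0pt]
\item The joint distribution of any $P-1$ of the strings does not depend on $\rho$.
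\item For every vector-valued function $A$ on $\F_2^m$ there are functions $A_p$, depending linearly on $A$, such that always
\begin{align}
A(\rho)=\sum_{p\in[P]}\ip{c}{A_p(\kappa_p)}.\label{eqn:split}
\end{align}
\end{enumerate}
\end{lemma}

Both lemmas are proved in the appendix. The third lemma replaces a nonlinear decoding coefficient $h(t)$ by an affine function of $t$, with help from the other server. Its use of functions that vanish where a share is missing follows the conversion of replicated shares in \cite{CDI}.

\begin{lemma}\label{lem:linear}
Let $\F$ be a finite field and $m\geq2$. Let $\mathcal T\subseteq\F^j$ be partitioned into $P\geq2$ parts, each the intersection of $\mathcal T$ with an affine subspace, and let $h:\mathcal T\to\F$ be constant on each part. From $\rho\in\F_2^m$ and $t\in\mathcal T$ one can generate random strings $\rho',\tau'$ of length $j\log|\F|\cdot2^{O(P^2\log^4m)}$ with the following properties.
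\begin{enumerate}[itemsep=0pt]
\item The distribution of $\rho'$ depends only on $\rho$. The distribution of $\tau'$ depends on neither $\rho$ nor $t$.
\item For every function $A$ from $\F_2^m$ to a vector space over $\F$ there are functions $a',A',A'_i$, depending linearly on $A$, such that always
\begin{align}
h(t)A(\rho)=a'(\tau')+A'(\rho')+\sum_{i\in[j]}t_iA'_i(\rho').\label{eqn:linear}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Index the parts modulo $P$. Let $h_p$ be the value of $h$ on part $p$, and let $w_{p,i}$, $i\in[j]$, be affine functions whose common zero set in $\mathcal T$ is that part. Apply Lemma \ref{lem:split} to $\rho$. Independently, choose a uniform shift $\zeta\in[P]$, and uniform vectors $d_{p,i}$ over $\F$ of the same length as $c$. The string $\rho'$ consists of all the $\kappa_p$, the shift, and all the $d_{p,i}$. Its distribution depends only on $\rho$.

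Let $p^*$ be such that $t$ lies in part $p^*+\zeta$, and put
\begin{align}
e_p=\big(h(t)+h_{p+\zeta}\big)c+\sum_{i}w_{p+\zeta,i}(t)\,d_{p,i},\qquad \tau'=\big(p^*,(\kappa_p,e_p)_{p\neq p^*}\big).
\end{align}
The index $p^*$ is uniform and independent of the $\kappa_p$. For $p\neq p^*$, some $w_{p+\zeta,i}(t)$ is nonzero. Hence, given $\zeta$ and all the $\kappa_p$, the vectors $e_p$ with $p\neq p^*$ are independent and uniform. By the first part of Lemma \ref{lem:split}, the distribution of $\tau'$ is the same for all $(\rho,t)$.

Since $e_{p^*}=0$, multiplying (\ref{eqn:split}) by $h(t)$ gives
\begin{align}
h(t)A(\rho)=\sum_{p\neq p^*}\ip{e_p}{A_p(\kappa_p)}+\sum_p\Big\langle h_{p+\zeta}\,c+\sum_iw_{p+\zeta,i}(t)\,d_{p,i},\ A_p(\kappa_p)\Big\rangle.
\end{align}
The first sum is a function of $\tau'$. The second is affine in $t$, with coefficients determined by $\rho'$.
\end{proof}

\subsection{A Base Code of Constant Rate}\label{sec:base}

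\begin{proposition}\label{prop:base}For every $\nu\geq4$ there are a field $\F$ with $|\F|\leq\nu^3$, a space $V=\F^{L_0}$ with $L_0\leq\nu^4$, a set $\Lambda$ with $2\leq|\Lambda|\leq3L_0$, and vectors $v_\lambda\in V$ and functions $t_\lambda:\{0,1\}^\nu\to\F$ for $\lambda\in\Lambda$, which admit the following two-server code for messages $W_x\in V$.

Both queries have length $2^{O(\log^{86}\nu)}$ and the same distribution $\pi$, which does not depend on $x$. On query $q$, either server returns $a(q)\in V$ and $(S_\lambda(q))_{\lambda\in\Lambda}\in\F^\Lambda$, both linear in the messages, and
\begin{align}
W_x=\Delta a+\sum_{\lambda\in\Lambda}t_\lambda(x)\,\Delta S_\lambda\,v_\lambda.\label{eqn:base}
\end{align}
\end{proposition}

\begin{proof}
Let $s$ be the least power of two with $s\geq\log\nu$, and set
\begin{align}
d=\lceil\log\nu/\log s\rceil,\qquad \F=\F_{s^3},\qquad V=\F^{[s^2]^d}.
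\end{align}
Then $2\leq s\leq\nu$, $d\leq s$ and $\nu\leq s^d\leq\nu s$. In particular, $L_0=s^{2d}\leq\nu^4$.

We build a pair of queries $(\rho,\tau)$ in three steps. After each step, neither marginal distribution depends on $x$. All functions of $\rho$ or $\tau$ below are also linear functions of the messages, and we reuse their names from step to step.

\emph{Step 1: coefficients of low degree.} Choose $\gamma\in\F_2^\nu$ uniformly and set $u=x+\gamma$. Apply Lemma \ref{lem:reduce} to $f(u,\gamma)=W_{u+\gamma}$, with $m=D=\nu$, $b=O(\log^2\nu)$ and a uniform pad $\beta$. Each of $\rho=(\gamma,\beta)$ and $\tau=(u,y)$ is uniform and has length $2^{O(\log^4\nu)}$. Expanding $u^T$ in $x$ and $\gamma$ gives
\begin{align}
W_x=a(\tau)+\sum_{|T|\leq b}x^TA_T(\rho).
\end{align}

\emph{Step 2: affine coefficients.} Fix $T$ with $2\leq|T|\leq b$. Partition $\{0,1\}^T$ by the position of the first zero, with the all-one string as a separate part. This gives $|T|+1$ parts of the kind required in Lemma \ref{lem:linear}, and the product of the bits is constant on each. Apply that lemma to each such term $x^TA_T(\rho)$, with independent randomness. Append all the strings $\rho'$ to $\rho$, and all the strings $\tau'$ to $\tau$.

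Given $x$ and the old queries, the strings appended to $\rho$ have a distribution that depends only on the old $\rho$, and those appended to $\tau$ have a fixed distribution. Privacy is therefore preserved. We obtain
\begin{align}
W_x=a(\tau)+A(\rho)+\sum_ix_iA_i(\rho),\label{eqn:affine}
\end{align}
with queries of length $2^{O(b^2\log^{16}\nu)}=2^{O(\log^{20}\nu)}$.

\emph{Step 3: compression.} Rename the $\nu$ bit positions by distinct tuples $i\in[s]^d$. For $\mu\in\F^d$, define in multi-index notation
\begin{align}
t_\mu(x)=\sum_ix_i\mu^i\in\F,\qquad v_\mu=(\mu^e)_{e\in[s^2]^d}\in V.
\end{align}
Since $s^2$ is a power of two and the $x_i$ are bits,
\begin{align}
t_\mu(x)^{s^2}=\sum_ix_i\mu^{s^2i}.\label{eqn:frobenius}
\end{align}
The exponents $s^2i+e$ are distinct elements of $[s^3]^d$, so the monomials $\mu^{s^2i+e}$ are linearly independent as functions on $\F^d$. Hence there are scalars $B_\mu(\rho)$, linear in the vectors $A_i(\rho)$, such that $\sum_\mu B_\mu(\rho)\mu^{s^2i+e}$ equals coordinate $e$ of $A_i(\rho)$ for all $i$ and $e$. By (\ref{eqn:frobenius}),
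\begin{align}
\sum_ix_iA_i(\rho)=\sum_{\mu\in\F^d}t_\mu(x)^{s^2}B_\mu(\rho)\,v_\mu.
\end{align}

For each $\mu$, apply Lemma \ref{lem:linear} to $B_\mu$, with $\mathcal T=\F$ partitioned into single points, $h(t)=t^{s^2}$, and $t=t_\mu(x)$. Extend the queries as in Step 2. There are $s^{3d}\leq\nu^6$ applications, each with $P=s^3=O(\log^3\nu)$. The query length is now $2^{O(\log^6\nu\cdot\log^{80}\nu)}$, and (\ref{eqn:affine}) becomes
\begin{align}
W_x=a(\tau)+A(\rho)+\sum_{\mu\in\F^d}t_\mu(x)B'_\mu(\rho)\,v_\mu.
\end{align}

The power $s^2$ has disappeared. Every coordinate of $t_\mu(x)v_\mu$ is a polynomial in $\mu$ of degree at most $s^2+s-2$ in each variable. Let $\Lambda$ be the $d$-th Cartesian power of a set of $s^2+s-1$ elements of $\F$, and let $I_\lambda(\mu)$ be the Lagrange polynomials of this grid. Then $t_\mu(x)v_\mu=\sum_\lambda I_\lambda(\mu)t_\lambda(x)v_\lambda$. With $S_\lambda(\rho)=\sum_\mu I_\lambda(\mu)B'_\mu(\rho)$, we get
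\begin{align}
W_x=a(\tau)+A(\rho)+\sum_{\lambda\in\Lambda}t_\lambda(x)S_\lambda(\rho)\,v_\lambda,\qquad |\Lambda|\leq(1+1/s)^dL_0\leq3L_0.\label{eqn:onesided}
\end{align}

Finally, tag $\rho$ and $\tau$ with their types, and assign them to the two servers in a uniformly random order. Answer $\rho$ by $(A(\rho),(S_\lambda(\rho))_\lambda)$ and answer $\tau$ by $(a(\tau),0)$. The two queries now have the same distribution, and (\ref{eqn:onesided}) is (\ref{eqn:base}).
\end{proof}

\subsection{Sharing the Interference Symbols}\label{sec:merge}

We now extend the example of Section \ref{sec:example} to the base code. As in constructions of distributed point functions \cite{GI}, unwanted copies are cancelled by giving both servers identical queries.

Fix $r\geq2$ and consider the grid $\Lambda^r$. A \emph{line in direction $i$} is obtained by fixing every coordinate except coordinate $i$. There are $r|\Lambda|^{r-1}$ lines, and each point lies on exactly one line in each direction. A message consists of one block $W_x^E\in V$ for each line $E$, so it has
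\begin{align}
L_1=r|\Lambda|^{r-1}L_0
\end{align}
symbols. A \emph{label} of a line $E$ in direction $i$ is a tuple $\sigma=(\sigma_j)_{j\neq i}\in\F^{r-1}$. The \emph{true label} of $E$ for the address $x$ is $(t_{\omega_j}(x))_{j\neq i}$, which is the same for all $\omega\in E$. The code is as follows.

\begin{enumerate}
\item \emph{Queries.} For every line $E$ and every label $\sigma$ of $E$, the user independently generates a pair of base queries. If $\sigma$ is the true label, this is a genuine pair for $x$. Otherwise, one sample from $\pi$ is sent to both servers.

\item \emph{Answers.} A server applies the base code to the blocks $W^E$, using its query for $(E,\sigma)$. Denote the vector part of the result by $a^{E,\sigma}$. If $E$ has direction $i$ and $\omega\in E$, denote the symbol $S_{\omega_i}$ of the result by $S^{E,\sigma}_\omega$. The server returns one symbol for each point $\omega\in\Lambda^r$,
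\begin{align}
Z_\omega=\sum_{E\ni\omega}\sum_\sigma S_\omega^{E,\sigma},
\end{align}
and one vector for each line $E$, with $i$ denoting its direction,
\begin{align}
X^E=\sum_\sigma a^{E,\sigma}+\sum_{\omega\in E}\ \sum_{\substack{E'\ni\omega\\E'\neq E}}\ \sum_\sigma\sigma_i\,S_\omega^{E',\sigma}\,v_{\omega_i}.\label{eqn:XE}
\end{align}
In the last sum $\sigma$ is a label of $E'$. The direction of $E'$ is not $i$, so $\sigma_i$ is defined.

\item \emph{Reconstruction.} For each line $E$, in direction $i$, the user computes
\begin{align}
\Delta X^E+\sum_{\omega\in E}t_{\omega_i}(x)\,\Delta Z_\omega\,v_{\omega_i}.\label{eqn:decode}
\end{align}
\end{enumerate}

Whatever the address is, each server sees independent samples from $\pi$. The code is therefore private.

For correctness, note that only copies with true labels contribute to $\Delta X^E$ and $\Delta Z_\omega$. Write $\Delta a^E$ and $\Delta S^E_\omega$ for the values of these copies. If $E'\neq E$ passes through $\omega\in E$, its true label has $\sigma_i=t_{\omega_i}(x)$. The term $t_{\omega_i}(x)\Delta S_\omega^{E'}v_{\omega_i}$ thus occurs twice in (\ref{eqn:decode}), once from (\ref{eqn:XE}) and once from $Z_\omega$, and it cancels. What remains is
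\begin{align}
\Delta a^E+\sum_{\omega\in E}t_{\omega_i}(x)\,\Delta S_\omega^E\,v_{\omega_i}=W_x^E,
\end{align}
by (\ref{eqn:base}), since $\omega_i$ runs through $\Lambda$.

A query consists of $r(|\Lambda||\F|)^{r-1}$ base queries. The number of symbols in an answer is
\begin{align}
L_1+|\Lambda|^r=L_1\Big(1+\frac{|\Lambda|}{rL_0}\Big)\leq L_1\Big(1+\frac3r\Big).\label{eqn:length}
\end{align}

\subsection{The Code for $N$ Servers}

Let $\nu=\max\{4,\lceil\log((N-1)K)\rceil\}$ and $r=\lceil3/\epsilon\rceil$. Divide each message $W_k$ into $N-1$ pieces of $L_1$ symbols. Give the pieces distinct addresses $x(k,n)\in\{0,1\}^\nu$, $1\leq n\leq N-1$, and store zero at the unused addresses.

To retrieve $W_k$, the user draws $Q_0$ from the query distribution of the code in Section \ref{sec:merge}. For each $n\geq1$, it draws $Q_n$ from the conditional distribution of the second query given that the first is $Q_0$, for the address $x(k,n)$. All probabilities are rational, so a uniform key on a finite set suffices. Every server answers as in Section \ref{sec:merge}.

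The distribution of the first query does not depend on the address. Hence $(Q_0,Q_n)$ is distributed exactly as a query pair for $x(k,n)$. This proves privacy at every server. It also shows that (\ref{eqn:decode}) recovers piece $n$ from the answers of server-$0$ and server-$n$. By (\ref{eqn:length}), the rate is at least $(N-1)/(N(1+\epsilon))$. Writing field elements as bit strings and inserting the bounds of Proposition \ref{prop:base} gives our main result.

\begin{theorem}\label{thm:main}
Let $N,K\geq2$ and $0<\epsilon<1$, and let $\nu=\max\{4,\lceil\log((N-1)K)\rceil\}$. There is a binary linear PIR code for $N$ servers and $K$ messages with
\begin{align}
R\geq(1-\epsilon)\Big(1-\frac1N\Big),\qquad L\leq N\nu^{O(1/\epsilon)},\qquad U\leq N\nu^{O(1/\epsilon)}\,2^{O(\log^{86}\nu)}.
\end{align}
\end{theorem}

Taking $\epsilon=1/\log\log K$ and comparing with (\ref{eqn:capacity}) gives the following.

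\begin{corollary}
For every fixed $N\geq2$ there are PIR codes with $R/C\to1$ as $K\to\infty$, whose message size and upload cost are both $2^{(\log\log K)^{O(1)}}$.
\end{corollary}

\noindent\textbf{Remark: } These results are asymptotic. The exponent $86$ has not been optimized, the upload bound improves on that of \cite{TSC} only for extremely large $K$, and no claim is made about the running time of the servers.

\section{Lower Bounding the Message Size and the Upload Cost}\label{sec:converse}

In this section the code is an arbitrary code in the model of Section \ref{sec:model}, so that every answer has $\ell$ bits. We consider the range
\begin{align}
R\geq(1-\epsilon)\Big(1-\frac1N\Big),\qquad K^{-1/3}\leq N\epsilon\leq\frac1{24},\qquad K\geq K_0,\label{eqn:range}
\end{align}
where $K_0$ is a sufficiently large absolute constant. The first condition says that $L\geq(1-\epsilon)(N-1)\ell$. Queries of probability zero are discarded.

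\subsection{Message Size}

The code of \cite{TSC} has a message size independent of $K$. This is not possible in the range (\ref{eqn:range}) when the upload cost is small.

\begin{theorem}\label{thm:size}
A code with answers of a common length that satisfies (\ref{eqn:range}) and $U\leq\sqrt K$ has $L=\Omega(\log K/\epsilon)$.
\end{theorem}

The proof adapts the lower bounds for one-bit messages in \cite{KdW,WdW}, in the matrix form that goes back to \cite{BRdW}. We use the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tropp} in the following form. If $B_0,\ldots,B_{K-1}$ are $d_0\times d_1$ matrices of spectral norm at most $M$, and the $\xi_k$ are independent uniform signs, then $\E\|\sum_k\xi_kB_k\|\leq M\sqrt{2K\ln(d_0+d_1)}$.

\begin{proof}
If $\ell>\sqrt K$, then $L\geq N\sqrt K/4\geq K^{1/6}/(4\epsilon)$, which suffices. Assume $\ell\leq\sqrt K$. Let $z=\max\{0,(N-1)\ell-L\}$. By (\ref{eqn:range}), this integer satisfies $z\leq\ell-1$ and $z\leq2\epsilon L$.

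For an index $k$, a key $f$ and a value $w\in\{0,1\}^L$, define a bipartite graph $G_{k,f,w}$ on two copies of $\{0,1\}^\ell$. Join $a_0$ to $a_1$ if these answers of server-$0$ and server-$1$, together with some answers of the other servers, make the decoder output $w$. A given pair is an edge for at most $2^{(N-2)\ell}$ values of $w$. For uniform $w$, it is therefore an edge with probability at most $2^{z-\ell}\leq1/2$, and every vertex has expected degree at most $2^z$. Let $M=2^{z+16}$. Obtain $G'_{k,f,w}$ by deleting all edges at vertices of degree greater than $M$.

The actual answers always form an edge of $G_{k,f,W_k}$. Let $q$ be the query to server-$0$ for $(k,f)$, and let $p$ be the probability that $A_0^{(q)}$ has degree greater than $M$ in this graph. If $A_0^{(q)}$ and $W_k$ were independent, this probability would be at most $2^{-16}$. The data processing inequality for relative entropy thus gives $16p\leq I(A_0^{(q)};W_k)+1$. The distribution of $q$ does not depend on $k$, and $\sum_kI(A_0^{(q)};W_k)\leq\ell\leq K$. Hence the average of $p$ over $k$ and $f$ is at most $1/8$. The same holds for server-$1$. On average over $k$, the actual answers therefore form an edge of $G'_{k,\mathsf F,W_k}$ with probability at least $3/4$.

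Let $\pi_n$ be the query distribution of server-$n$. Define a matrix $T_{k,w}$, with rows indexed by $(q_0,a_0)$ and columns by $(q_1,a_1)$, whose entries are
\begin{align}
\frac{\Pr\big(Q_0^{[k]}=q_0,\ Q_1^{[k]}=q_1,\ (a_0,a_1)\in G'_{k,\mathsf F,w}\big)}{\sqrt{\pi_0(q_0)\pi_1(q_1)}}.
\end{align}
The adjacency matrix of $G'_{k,f,w}$ has norm at most $M$. For vectors $\alpha,\alpha'$ divided into blocks by the query, the Cauchy--Schwarz inequality gives
\begin{align}
|\alpha^{\mathsf T}T_{k,w}\alpha'|\leq M\,\E\left[\frac{\|\alpha_{Q_0}\|}{\sqrt{\pi_0(Q_0)}}\cdot\frac{\|\alpha'_{Q_1}\|}{\sqrt{\pi_1(Q_1)}}\right]\leq M\|\alpha\|\|\alpha'\|.
\end{align}
Thus $\|T_{k,w}\|\leq M$.

Let $\psi_n$ be the unit vector with entry $\sqrt{\pi_n(q)}$ at $(q,A_n^{(q)})$ for each $q$, and zero elsewhere. It depends on the messages. We have shown that $\sum_k\E[\psi_0^{\mathsf T}T_{k,W_k}\psi_1]\geq3K/4$. On the other hand, the mean $\bar T_k$ of $T_{k,w}$ over $w$ satisfies $\psi_0^{\mathsf T}\bar T_k\psi_1\leq1/2$ for all messages. The matrices $T_{k,W_k}$ are independent, so symmetrization and the Khintchine inequality yield
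\begin{align}
\frac K4\leq\E\Big\|\sum_k(T_{k,W_k}-\bar T_k)\Big\|\leq2M\sqrt{2K(U+\ell+1)}.
\end{align}
Consequently $K\leq2^{2z+39}(U+\ell+1)\leq2^{2z+41}\sqrt K$. This gives $2\epsilon L\geq z\geq\frac14\log K-21$.
\end{proof}

\subsection{Upload Cost}

\begin{theorem}\label{thm:upload}
A code with answers of a common length that satisfies (\ref{eqn:range}) has $U=\Omega(\log K/(N\epsilon))$, for every message size.
\end{theorem}

\begin{proof}
Let $\delta=N\epsilon$, so that $L\geq(N-1-\delta)\ell$. Fix a key, and let $\mathbf A$ be the tuple of answers for the index $k$. For $S\subseteq[K]$ with $k\notin S$, correctness gives
\begin{align}
H(\mathbf A|W_S)=L+H(\mathbf A|W_{S\cup\{k\}}).\label{eqn:chain}
\end{align}

We first use the recursion of \cite{SJ}. Let $h_n(S)$ be the mean of $H(A_n^{(q)}|W_S)/\ell$ over the query $q$ of server-$n$. By privacy, it does not depend on the requested index. Equation (\ref{eqn:chain}) implies $\sum_nh_n(S)\geq L/\ell+\frac1N\sum_nh_n(S\cup\{k\})$. Iterating gives
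\begin{align}
\sum_nh_n(S)\geq N(1-\epsilon)\big(1-N^{|S|-K}\big).
\end{align}
Each term is at most $1$, and $K$ is large. Hence $h_n(S)\geq1-2\delta$ whenever $|S|\leq K/2+1$.

Let $u,v$ be queries, each tagged with its server, and let $A_u,A_v$ be their answers. Define
\begin{align}
d_S(u,v)=H(A_v|A_u,W_S)/\ell\in[0,1].
\end{align}
This quantity satisfies the triangle inequality and does not increase when $S$ grows. Let $(u,v)$ be the random queries to server-$0$ and server-$1$ for the index $k$, in either order. For $|S|\leq K/2$, we claim that
\begin{align}
\E\,d_S(u,v)\leq3\delta\ \text{ if }k\in S,\qquad\E\,d_S(u,v)\geq1-3\delta\ \text{ if }k\notin S.\label{eqn:distance}
\end{align}
If $k\in S$, then (\ref{eqn:chain}) for $S\setminus\{k\}$ gives $H(A_u,A_v|W_S)\leq N\ell-L\leq(1+\delta)\ell$. If $k\notin S$, then
\begin{align}
H(A_v|A_u,W_S)\geq H(\mathbf A|W_S)-(N-1)\ell\geq H(A_u|W_{S\cup\{k\}})-\delta\ell.
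\end{align}
In both cases, (\ref{eqn:distance}) follows from the bound on $h_n$.

Let $t=\lfloor1/(24\delta)\rfloor\geq1$. Choose $t$ disjoint ordered groups of message indices, each of size $\lfloor K/(2t)\rfloor\geq K^{2/3}$. For $j=1,\ldots,t$, independently draw $k_j$ uniformly from group $j$. Start from a random query $v_0$ of server-$0$, and walk alternately between server-$1$ and server-$0$, drawing $v_j$ from its conditional distribution given $v_{j-1}$ under the index $k_j$. By privacy, given $k_1,\ldots,k_t$, each $(v_{j-1},v_j)$ is distributed as a query pair for $k_j$.

Fix $j$. Let $S_i$ consist of all the other groups and the first $i$ elements of group $j$. Suppose $k_j$ is element number $i^*$ of its group. The triangle inequality along the walk and (\ref{eqn:distance}) give $\E\,d_{S_{i^*}}(v_0,v_t)\leq3\delta t\leq1/8$. For $S=S_{i^*-1}$, use
\begin{align}
d_S(v_{j-1},v_j)\leq d_S(v_{j-1},v_0)+d_S(v_0,v_t)+d_S(v_t,v_j),
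\end{align}
and bound the first and last terms on the right along the reversed walk. This gives $\E\,d_S(v_0,v_t)\geq1-3\delta t\geq7/8$.

By Markov's inequality and monotonicity, with probability at least $1/2$ the number $i^*$ is the least $i$ such that $d_{S_i}(v_0,v_t)<1/2$. Fano's inequality now gives $I(k_j;v_0,v_t)\geq\frac13\log K-1$. The indices $k_j$ and the query $v_0$ are mutually independent, so
\begin{align}
U\geq H(v_t)\geq I(k_1,\ldots,k_t;v_0,v_t)\geq t\Big(\frac13\log K-1\Big).
\end{align}
Since $t\geq1/(48\delta)$, the theorem follows.
\end{proof}

\noindent\textbf{Remark: } Fix $N$ and $\epsilon\leq1/(24N)$, and consider codes with answers of a common length. The upload cost in Theorem \ref{thm:main} is at most quasi-polynomial in the least possible value. Its message size is at most polynomial in the least value that is possible with $U\leq\sqrt K$.

\section{Conclusion}\label{sec:conclusion}

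For any fixed number of servers, every rate below $1-1/N$ is attained with polylogarithmic message size and quasi-polylogarithmic upload cost. The linear upload cost found in \cite{TSC} therefore disappears under any constant loss in rate.

Two gaps remain. The upper bounds grow exponentially in $1/\epsilon$, while the lower bounds grow linearly. We also do not know whether the upload cost can be made polylogarithmic in $K$ for fixed $\epsilon$. The step in Section \ref{sec:merge} costs only a polylogarithmic factor, so it would suffice to shorten the queries in Proposition \ref{prop:base} to $\nu^{O(1)}$ bits.

\appendix
\section{Proof of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
We follow the method of \cite{BPP}, in which masked products and a polynomial that suppresses their errors lower the degree in $u$ by a constant factor at each stage. Indexing the masked products by blocks, in characteristic two, is also due to \cite{BPP}. It suffices to treat each monomial $f$ over $\F_2$ and to extend linearly.

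\emph{An exponent.} Let $D^*=D\nu^J$. We claim that there is an integer $a\geq1$ such that, for all $1\leq e\leq D^*$, the function $z\mapsto z^{ae}$ on $\F_{2^b}$ has degree at most $3b/4$ in the bits of $z$. This function equals $z^w$, where $w\equiv ae\pmod{2^b-1}$ and $1\leq w\leq2^b-1$. Squaring is linear, so its degree is at most the binary weight of $w$.

Choose $a$ uniformly in $\{1,\ldots,2^b-1\}$. Each value of $w$ then has probability at most $e/(2^b-1)$. By the entropy bound on binomial sums, at most $2^{0.82b}$ values have weight greater than $3b/4$. The probability of failure for some $e$ is thus at most $2(D^*)^22^{-0.18b}$. This is less than $1$ because $b\geq12\log(2D^*)$.

For each set $B$ of $b$ positions of $u$, let $z_B\in\F_{2^b}$ have the coordinates $(1+u_i)_{i\in B}$ in a fixed basis, and let $\theta_B=z_B^a$. With the convention $0^{-1}=0$, we have $\theta_B\theta_B^{-1}=1+u^B$.

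\emph{The strings.} Call the bits of $\gamma$ \emph{hidden}. In one stage, for every $B$ and every current hidden bit $\gamma_l$, introduce a new pad $\beta_{B,l}\in\F_{2^b}$ and the word
\begin{align}
y_{B,l}=\theta_B^{-1}\gamma_l+\beta_{B,l}.
\end{align}
The bits of the new pads are hidden bits in all later stages. Perform $J$ stages, and let $\beta$ and $y$ list all the pads and all the words. Given $(u,\gamma)$, the pads can be recovered from the words stage by stage, which proves the first property. Each stage multiplies the number of hidden bits by $1+b\binom\nu b\leq\nu^{b+1}$, which proves the length bound.

\emph{One stage.} Consider a monomial $u^S\Gamma$ with $|S|>b$, where $\Gamma=\prod_{l\in I}\gamma_l$ is a product of current hidden bits and $1\leq|I|\leq D^*$. For any $B$,
\begin{align}
\prod_{l\in I}\theta_By_{B,l}=\prod_{l\in I}\big((1+u^B)\gamma_l+\theta_B\beta_{B,l}\big)=(1+u^B)\Gamma+\sum_{e=1}^{|I|}\theta_B^e\,C_e,
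\end{align}
where the $C_e$ depend only on the hidden bits and the new pads. Apply a fixed linear map $\F_{2^b}\to\F_2$ that sends $1$ to $1$. The left side becomes a function $Y_B$ of $(u,y)$, of degree at most $|I|$ in $y$. The right side shows that
\begin{align}
Y_B=u^B\Gamma+\eta_B,
\end{align}
where, for fixed hidden bits and pads, $\eta_B$ has degree at most $3b/4$ in $(u_i)_{i\in B}$ and involves no other bits of $u$.

Divide $S$ into $j=\lfloor|S|/b\rfloor$ blocks $B_0,\ldots,B_{j-1}$ of size $b$ and a remainder $S'$. Then $jb\geq|S|/2$. Define
\begin{align}
G=u^{S'}\sum_{\substack{H\subseteq[j]\\|H|>j/2}}\ \prod_{i\in H}Y_{B_i}\prod_{i\notin H}\big(u^{B_i}+Y_{B_i}\big).\label{eqn:majority}
\end{align}
This is a function of $(u,y)$, of degree at most $\nu|I|$ in $y$.

Fix the hidden bits and the pads. If $\Gamma=0$, then $Y_{B_i}=\eta_{B_i}$, and every product in (\ref{eqn:majority}) has more than $j/2$ factors $\eta_{B_i}$. If $\Gamma=1$, then $u^{B_i}+Y_{B_i}=\eta_{B_i}$. Summing over all $H\subseteq[j]$ in (\ref{eqn:majority}) would give $u^S$. Hence $G+u^S$ is given by the sum over $|H|\leq j/2$, in which every product has at least $j/2$ factors $\eta_{B_i}$. In both cases, the degree in $u$ of the residual $G+u^S\Gamma$ is at most
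\begin{align}
|S|-\frac j2\cdot\frac b4\leq\frac{15}{16}|S|.
\end{align}
For fixed $u$, the words are linear in the hidden bits and the new pads. The residual therefore has degree at most $\nu|I|$ in these bits.

\emph{Iteration.} Start with $f$ as the residual. At each stage, expand the residual into multilinear monomials. Move those without hidden bits into $g$, and keep the others of degree at most $b$ in $u$. For each remaining monomial, add $G$ to $g$ and replace the monomial by its residual.

After $i$ stages, the residual has degree at most $D\nu^i\leq D^*$ in the hidden bits, and at most $\max\{b,(15/16)^i\nu\}$ in $u$. Since $(15/16)^J\nu\leq1$, the final residual has the form $\sum_{|T|\leq b}u^Th_T(\gamma,\beta)$. The total degrees of $g$ and of the $h_T$ are at most $\nu+D\nu^J\leq D\nu^{J+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Let
\begin{align}
J=\lceil11\log m\rceil,\qquad D_l=m^{1+l(J+1)},\qquad b=\big\lceil12\log(2m^{P(J+1)})\big\rceil=O(P\log^2m).
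\end{align}
Choose shares $u_0,\ldots,u_{P-1}\in\F_2^m$ uniformly subject to $\sum_pu_p=\rho$, and start with $\kappa_p=u_p$.

Perform rounds $l=1,\ldots,P-1$. In round $l$, for each $p<l$, apply Lemma \ref{lem:reduce} with $u=u_l$, with $\gamma$ equal to the current $\kappa_p$, with $D=D_{l-1}$, and with a fresh uniform pad. Append the pad to $\kappa_p$ and the string $y$ to $\kappa_l$. The role of $u$ is always played by an original share of $m$ bits. A round therefore multiplies the total length by at most $2m^{(b+1)J}$, and the final length is $2^{O(PbJ\log m)}=2^{O(P^2\log^4m)}$.

For the first property, omit one party and consider the strings of the others. Their initial shares are uniform, whatever $\rho$ is. If an application of Lemma \ref{lem:reduce} involves the omitted party, the others receive only the pad or only $y$. That string is uniform given everything generated earlier. If it does not involve the omitted party, then both new strings are generated from strings that the others already hold and from fresh randomness. By induction, their joint distribution does not depend on $\rho$.

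For the second property, it suffices by linearity to treat a basis of the $\F_2$-valued functions $A$. We claim that after round $l$, the value $A(\rho)$ is a sum of products of the following three factors:
\begin{enumerate}[itemsep=0pt]
\item a monomial in $u_1,\ldots,u_l$, of degree at most $b$ in each of these shares;
\item a polynomial of degree at most $D_l$ in a single string $\kappa_p$ with $p\leq l$;
\item a monomial in $u_{l+1},\ldots,u_{P-1}$.
\end{enumerate}
For $l=0$, this is the expansion of $A(u_0+\cdots+u_{P-1})$. In round $l$, take one such product from round $l-1$, and apply Lemma \ref{lem:reduce} to its second factor multiplied by its monomial in $u_l$. The result is a polynomial in $\kappa_l$, plus terms $u_l^Th_T$ with $|T|\leq b$ and $h_T$ a polynomial in the extended $\kappa_p$. All these polynomials have degree at most $D_{l-1}m^{J+1}=D_l$. This proves the claim.

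Let $c$ list the values of all monomials of degree at most $b$ in each share. Its length is at most $(m+1)^{bP}=2^{O(P^2\log^3m)}$. The claim for $l=P-1$ is then (\ref{eqn:split}).
\end{proof}

\end{document}
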